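# Limits of presolving for the influence maximization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly connected nodes aggregation (SCNA) and the isomorphic nodes aggregation (INA) of Chen et al. shrink the covering formulation of the influence maximization problem to one constraint for each of its $m$ distinct reachability sets. We ask whether there is any network on which another formulation with the same linear programming relaxation is much smaller. Auxiliary variables and real coefficients are allowed. When all scenarios are used, every such formulation has at least $m^c$ inequalities, for an absolute constant $c>0$. This holds on every network under the independent cascade model with probabilities below one, and on every acyclic network under the linear threshold model. For $N$ sampled scenarios on any $n$-node network, under either model, $\sqrt m/\mathrm{poly}(n,\log N)$ inequalities are needed with high probability. For arbitrary scenarios, the saving is at most quasi-polynomial. Polynomial savings do occur: on acyclic linear threshold networks with all scenarios, a new presolving method needs only $\sqrt m$ times a polynomial in the input size.

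**Mathematics Subject Classification** 90C10 · 90C15 · 52B12

## 1 Introduction

A product or an idea that is adopted by a few members of a network can spread to many others. The *influence maximization problem* (IMP) seeks at most $K$ initial adopters, called seeds, that reach as many nodes as possible in expectation. Exact algorithms usually solve it as a *stochastic maximal covering location problem* (SMCLP). This formulation has one constraint for each node in each scenario, so its size is a main obstacle.

Chen et al. [5] reduce the size by the SCNA and INA, which together merge all constraints with the same reachability set. They conclude by calling for stronger presolving methods. We study how much stronger such a method can be:

> Is there a network on which the linear programming (LP) relaxation can be written with far fewer constraints than the SCNA and INA leave?

One might expect many such networks. Under the linear threshold model on an acyclic network, there may be exponentially many reachability sets. Yet they are paths, so their convex hull has a small flow formulation, and the influence of a seed set can be computed in linear time [6]. We show that this structure never gives a superpolynomial saving.

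### 1.1 Literature review

Kempe et al. [12] formulated the IMP under the *independent cascade model* (ICM) and the *linear threshold model* (LTM), and described both by random live-arc graphs. Güney et al. [10] solved the SMCLP by Benders decomposition. Sheldon et al. [18] collapsed nodes in sampled cascades for a related design problem, and Lv et al. [13] extended isomorphic aggregation to covering problems with signed weights. Chen et al. [5] analyze their methods on one-way bipartite and complete networks, and mention an example on which they remove almost nothing. These works study particular reductions. We know of no earlier lower bound that applies to every reformulation of the SMCLP relaxation.

The tools for such bounds go back to Yannakakis [19]. Pokutta and Van Vyve [15] and Avis and Tiwary [4] showed that knapsack and subset-sum polytopes can need large formulations. Göös et al. [8] proved a bound of $2^{\Omega(\nu/\log\nu)}$ for stable set polytopes of bounded-degree graphs on $\nu$ nodes. A recent preprint of Pelleriti and Pokutta [14] improves this to $2^{\Omega(\nu)}$. Counting arguments were introduced by Rothvoß [16] and put in general form by Averkov et al. [3].

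These results concern specially constructed polytopes, or typical members of a large family. Our task is to locate hardness in *each given network*, in an amount that matches its number of reachability sets.

### 1.2 Contributions and outline

Let $m$ be the number of distinct reachability sets. Let $\xi$ be the least number of inequalities in a reformulation of the LP relaxation, as defined in Section 2. We prove the following for every budget $K\ge2$.

- With all scenarios, $\xi\ge m^c$ on every acyclic network under the LTM, and on every network under the ICM with probabilities below one (Theorems 4.1 and 4.4). In these settings a polynomial-size reformulation exists if and only if the SCNA and INA already give one.
- With $N$ sampled scenarios, $m=O(n^3\log(nN)\,\xi^2)$ with high probability, for every network and both models. Measured in bits, the presolved formulation is optimal up to a factor $\mathrm{poly}(n,\log N)$ (Theorem 5.3).
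- With arbitrary scenarios, $\log m=O(\log n\,\log\xi)$ (Corollary 3.3).
- With all scenarios on an acyclic LTM network, $\xi$ is at most $\sqrt m$ times a polynomial in the input size (Theorem 6.2). In particular, $c$ cannot exceed $1/2$.

Section 2 fixes the setting, and Section 3 reduces lower bounds on $\xi$ to finding cubes among the reachability sets. Section 4 finds these cubes. Section 5 treats sampled scenarios, and Section 6 gives the new presolving method. Extensions and open cases follow in Sections 7 and 8.

## 2 Propagation models and the presolved formulation

Let $\mathcal G=(\mathcal V,\mathcal A)$ be a directed network with $n\ge2$ nodes, and let $K\ge2$ be an integer. A scenario $\omega$ is a spanning subgraph $\mathcal G^\omega$, whose arcs are called live.

- Under the ICM, each arc $(i,j)$ is live with probability $\pi_{ij}$, independently of the others.
- Under the LTM, the nodes act independently. Node $j$ makes the single incoming arc $(i,j)$ live with probability $b_{ij}$, and makes none live with probability $s_j=1-\sum_i b_{ij}$.

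We delete arcs of probability zero, and write $\mathcal G^-$ for the network with all arcs reversed.

The reachability set $\mathcal R(\mathcal G^\omega,i)$ consists of the nodes with a live path to $i$, including $i$. Given scenarios with weights $p^\omega>0$, we call the distinct reachability sets *rows* and identify them with their incidence vectors. Let $\mathcal X$ be the set of rows, let $m=|\mathcal X|$, and put
$$f_R=\sum_\omega p^\omega\,|\{i:\mathcal R(\mathcal G^\omega,i)=R\}|>0\qquad(R\in\mathcal X).$$
The phrase *all scenarios* means that each scenario of positive probability is used, weighted by that probability.

Write $y(R)=\sum_{j\in R}y_j$. Applying the SCNA and INA exhaustively turns the SMCLP into
$$\max\Big\{\sum_{R\in\mathcal X}f_Rz_R:\ z_R\le y(R)\ \ \forall R\in\mathcal X,\ \ y(\mathcal V)\le K,\ \ y,z\text{ binary}\Big\}.\tag{1}$$
Both before and after presolving, the LP relaxation maximizes
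$$F(y)=\sum_{R\in\mathcal X}f_R\min\{1,y(R)\}\quad\text{over}\quad Y=\{y\in[0,1]^n:y(\mathcal V)\le K\}.$$
Define
$$P=\{(y,\varphi):y\in Y,\ 0\le\varphi\le F(y)\}.$$

A *reformulation* is a system of linear equations and inequalities, in $(y,\varphi)$ and any auxiliary variables, whose projection is $P$. Equivalently, it gives the same LP bound as (1) whatever linear side constraints are imposed on $y$. Some such requirement is necessary, since otherwise the optimal value alone would count as a reformulation.

The least number of inequalities in a reformulation is the extension complexity $\xi=\mathrm{xc}(P)$. Since $P$ has dimension $n+1$, and the relaxation of (1) gives a reformulation,
$$n+2\le\xi\le2m+2n+3.\tag{2}$$

Logarithms have base two. The letters $c,C$ denote positive absolute constants that may differ between statements. We use four known results.

**(F1)** [19] The extension complexity of a polytope $Q$ of positive dimension equals the nonnegative rank of its facet–vertex slack matrix. Any matrix of slacks of valid inequalities at points of $Q$ has nonnegative rank at most $\mathrm{xc}(Q)+1$.

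**(F2)** [14, Main Theorem 4] There are constants $c_0>0$ and $D$ such that, for every sufficiently large $\nu$, some graph with $\nu$ nodes and maximum degree at most $D$ has a stable set polytope of extension complexity at least $2^{c_0\nu}$. The same holds for semidefinite extension complexity.

**(F3)** (Sauer–Shelah lemma [17]) Let $\varnothing\ne\mathcal Z\subseteq\{0,1\}^T$, and let $d$ be the largest number of coordinates on which $\mathcal Z$ projects onto a full cube. Then $|\mathcal Z|\le\sum_{i\le d}\binom Ti$. This is at most $(T+1)^d$, and at most $(eT/d)^d$ if $d\ge1$.

**(F4)** [3, Theorem 1] Let $\mathcal P$ be a finite family of at least two polytopes of positive dimension, contained in the ball of radius $\rho$ about the origin of $\mathbb R^d$. If their pairwise Hausdorff distances are at least $\Delta$ and their extension complexities are at most $s$, then
$$\log|\mathcal P|\le8ds^2\big(1+\log(2\rho/\Delta)+\log\log|\mathcal P|\big).$$

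## 3 A lower bound for all reformulations

This section applies to any scenarios. The values of the positive weights $f_R$ play no role.

### 3.1 Flats and Benders cuts

Consider first a star under the ICM, with all arcs directed to the centre and all probabilities below one. Every set containing the centre is a row, so the rows project onto a cube. A cube has a simple description, but its vertices on a suitable affine subspace span a hard polytope. We show that a reformulation must describe all such polytopes.

A *flat* is a set $\mathcal F=\mathcal X\cap H$, where $H\subseteq\mathbb R^n$ is an affine subspace.

**Lemma 3.1.** *If affine functions $g_1,\dots,g_p$ are nonnegative on a flat $\mathcal F$, then the matrix $(g_i(R))_{R\in\mathcal F,\,i\le p}$ has nonnegative rank at most $n^2(\xi+1)\le\xi^3$.*

*Proof.* For $v\in\mathcal V$ and $2\le r\le n$, let $\mathcal F_{v,r}=\{R\in\mathcal F:v\in R,\ |R|=r\}$. These sets cover $\mathcal F$, except for at most $n$ singletons. Nonnegative rank is subadditive, so it suffices to bound it by $\xi+1$ on each $\mathcal F_{v,r}$. The second inequality of the lemma follows from (2).

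The point
$$\bar y=\tfrac1{2n}\mathbf 1+\big(1-\tfrac r{2n}\big)e_v$$
is interior to $Y$, and $\bar y(R)=1$ holds exactly when $v\in R$ and $|R|=r$. A generic combination of the equations of $H$ gives an affine function $g_0$ whose zeros in $\mathcal X$ are exactly $\mathcal F$. Replacing constant terms by multiples of $x_v$, we obtain vectors $h_0,\dots,h_p$ with $h_i(R)=g_i(R)$ whenever $v\in R$. For small $\delta>0$, the point $y^0=\bar y+\delta h_0$ is interior to $Y$, and
$$y^0(R)=1\iff R\in\mathcal F_{v,r}.$$

For $R\in\mathcal F_{v,r}$, the Benders cut
$$\varphi\le f_Ry(R)+\sum_{R':\,y^0(R')<1}f_{R'}y(R')+\sum_{R'\ne R:\,y^0(R')\ge1}f_{R'}\tag{3}$$
is valid for $P$. For $1\le i\le p$, put $y^i=y^0+\varepsilon h_i$. Choose $\varepsilon>0$ so small that $y^i\in Y$ and all strict inequalities between $y^0(R')$ and $1$ persist at $y^i$.

Every $R'\in\mathcal F_{v,r}$ satisfies $y^i(R')=1+\varepsilon g_i(R')\ge1$. Hence the slack of (3) at $(y^i,F(y^i))$ is $\varepsilon f_Rg_i(R)$. Positive scaling of rows preserves nonnegative rank, so (F1) gives the bound. ∎

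Let $\kappa$ be the largest $t$ for which an affine map sends some flat *onto* $\{0,1\}^t$.

**Theorem 3.2.** $\xi\ge2^{c\kappa}$.

*Proof.* By (2), we may assume that $\kappa$ is large. Take the graph of (F2) with $\nu=\lfloor\kappa/(D+1)\rfloor$, and assign distinct coordinates of the cube to its nodes and edges. For each edge $ab$, impose $w_a+w_b+w_{ab}=1$.

The preimage of these equations is a flat, and the node coordinates map it affinely onto the set of stable sets. The slacks of the facets of the stable set polytope pull back to affine functions that are nonnegative on this flat. Lemma 3.1 and (F1) give $2^{c_0\nu}\le\xi^3$. ∎

Since $\mathcal X$ is itself a flat, (F3) gives $m\le(n+1)^\kappa$.

**Corollary 3.3.** *For every network and every set of scenarios, $\log m\le C\log n\log\xi\le C\log^2\xi$.*

### 3.2 From labels to cubes

To remove the factor $\log n$, we need cubes that are not coordinate projections. Call a map $Z$ on a flat a *label* if every real function of $Z$ is the restriction of an affine function. For example, if each row of the flat contains exactly one node of a given set, then that node is a label. An affine function with values in $\{0,1\}$ is also a label.

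**Lemma 3.4.** *For each $\alpha>0$ there is $\gamma>0$ with the following property. If $r$ labels on a flat jointly take $M\ge2$ values, and $r\le\alpha\log M$, then $\kappa\ge\gamma\log M$.*

*Proof.* See Appendix A. ∎

This already handles small reachability sets, for any scenarios.

**Corollary 3.5.** *If $M\ge16^k$ rows have size $k$, then $\xi\ge M^c$.*

*Proof.* Partition $\mathcal V$ at random into $k$ parts. A row of size $k$ meets each part once with probability $k!/k^k\ge M^{-1/2}$. For some partition, the rows that meet each part once therefore form a flat of size at least $\sqrt M$. Their nodes in the $k$ parts are labels that determine them. Apply Lemma 3.4 and Theorem 3.2. ∎

## 4 Analysis with all scenarios

We now bound $\kappa$ for the two models. Finding a well-structured subfamily of rows is not enough, because all other rows must be excluded by linear equations.

### 4.1 Acyclic networks under the LTM

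If $\mathcal G$ is acyclic, the rows correspond bijectively to the paths of $\mathcal G^-$ that end at a node $u$ with $s_u>0$. Let $\mu(u)$ count those that start at $u$. Then
$$\mu(u)=\mathbf 1[s_u>0]+\sum_{u\to u'}\mu(u'),\qquad1\le\mu(u)\le m,\tag{4}$$
so $\mu$ does not increase along a path. The next proof uses a variant of the familiar heavy-path decomposition.

**Theorem 4.1.** *On every acyclic network under the LTM with all scenarios, $\xi\ge m^c$.*

*Proof.* We may assume that $m$ is large. By Theorem 3.2, it suffices to show $\kappa\ge c\log m$.

Call the level sets of $\lfloor1024\log\mu\rfloor$ *classes*, and those of $\lfloor(\log\mu)/10\rfloor$ *bands*. Each class lies in one band. There are $O(\log m)$ classes and at most $1+(\log m)/10$ bands.

Suppose that $u$ has an out-neighbour $u^+$ in its own class. Then $\mu(u^+)>(1-2^{-10})\mu(u)$. By (4), every other out-neighbour lies in a lower band, and in particular $u^+$ is unique. If no such neighbour exists, call $u$ *terminal*.

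A row that meets a class does so in a path $a,a^+,a^{++},\dots,d$, of which only $d$ can be terminal. If $d$ is not terminal, the row has no later node in that band.

For each class, the number of its terminal nodes in a row is thus a linear function with values in $\{0,1\}$. If these labels jointly take at least $\sqrt m$ values, Lemma 3.4 finishes the proof. Otherwise, they are all constant on some flat $\mathcal F$ with $|\mathcal F|\ge\sqrt m$.

Partition $\mathcal V$ into blocks of two kinds.

1. Each class with value one on $\mathcal F$ is a block. Every row of $\mathcal F$ meets it in a path $a,\dots,d$ with $d$ terminal.
2. Within each band, the classes with value zero together form one block. A row of $\mathcal F$ either misses this block or meets it in a single path $a,\dots,d$ within one class, with $d$ not terminal.

For a block $\mathcal B$ and $g:\mathcal V\to\mathbb R$, define
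$$\Lambda_{\mathcal B,g}(x)=\sum_{u\in\mathcal B}\big(g(u)-g(u^+)\big)x_u,$$
where $g(u^+)$ is read as zero for terminal $u$. On a row of $\mathcal F$ that meets $\mathcal B$, the sum telescopes to $g(a)-g(d^+)$. Hence $a$ is a label for each block of the first kind.

Now colour the nodes red or blue, uniformly and independently. For each block $\mathcal B$ of the second kind, choose by a fair coin one of the equations
$$x(\mathcal B)=0,\qquad\Lambda_{\mathcal B,\mathbf 1_{\rm red}}(x)=1.$$
The second holds exactly when the row meets $\mathcal B$, $a$ is red, and $d^+$ is blue. The nodes $a$ and $d^+$ are distinct and lie in $\mathcal B$. So a given row of $\mathcal F$ satisfies each chosen equation with probability at least $1/8$, independently over the blocks. Some choice therefore gives a flat $\mathcal F'\subseteq\mathcal F$ with
$$|\mathcal F'|\ge\sqrt m\;8^{-1-(\log m)/10}=m^{1/5}/8.$$

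Wherever the second equation was chosen, both $a$ and $d^+$ are labels on $\mathcal F'$. To see this, take $g$ supported on the red nodes or on the blue nodes, respectively. We have found $O(\log m)$ labels that together determine a row of $\mathcal F'$, and Lemma 3.4 applies. ∎

### 4.2 General networks under the ICM

Assume $\pi_{ij}<1$ for every arc. Every subgraph is then a scenario, so the rows are exactly the node sets of the out-trees of $\mathcal G^-$.

A *segment* of an out-tree $T$ is a maximal path in which each node except the last has exactly one child. A *leg* is a segment that ends at a leaf. The segments partition the nodes, and a tree with $\ell$ leaves has fewer than $2\ell$ segments. With $|L|$ denoting the number of nodes of $L$, put
$$\Pi(T)=\prod_{L\text{ leg of }T}2|L|,\qquad\Pi=\max_T\Pi(T).$$
We bound $m$ in terms of $\Pi$, and then $\Pi$ in terms of $\kappa$.

**Lemma 4.2.** $m\le n\Pi^3$.

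*Proof.* Grow a random out-tree as follows. Choose a uniform root and put it in a queue. In each round, remove the first node $u_1$ from the queue and draw $\tau$ independently, with
$$\mathbb P(\tau=\infty)=\tfrac12,\qquad\mathbb P(\tau=j)=\tfrac1{2j(j+1)}\quad(j\ge1).$$
For $j=1,2,\dots$, do the following.

- If $j=\tau$, reject $u_j$ and end the round.
- Otherwise accept $u_j$, and attach as its children all out-neighbours not yet in the tree. If there is exactly one, call it $u_{j+1}$ and continue. If not, append the children to the queue in a fixed order and end the round.

Stop when the queue is empty.

Fix a row $R$, and start at the root of an out-tree that spans it. In each round, let $\tau$ be the first index with $u_j\notin R$, or $\infty$ if the round meets no such node. All out-neighbours of accepted nodes enter the tree, so the accepted set is exactly $R$.

The rounds are the segments of the final tree $T$. A round with finite $\tau$ is a leg with $\tau$ nodes. This run therefore has probability at least
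$$\frac1n\prod_{L\text{ leg of }T}\frac1{4|L|(|L|+1)}\ge\frac1{n\Pi^3}.$$
Different rows give disjoint events, which proves the lemma. ∎

The next proof uses an arc exchange of the kind used for trees with many leaves in [2], applied here to the potential $\Pi$.

**Lemma 4.3.** $\Pi\le2n\,2^{7\kappa}$.

*Proof.* Let $T$ attain $\Pi$ and have $\ell$ leaves. If $\ell=1$, then $\Pi\le2n$, so assume $\ell\ge2$. Deleting any set of leaves gives an out-tree. Projection onto the leaf coordinates thus shows
$$\kappa\ge\ell.\tag{5}$$

Obtain $U$ from the node set of $T$ by deleting, on each leg $L=(u_1,\dots,u_{|L|})$, the nodes $u_j$ with $j>|L|/2$. The set $U$ contains no leaf. Call the possibly empty path $I_L=(u_j:3\le j\le|L|/2)$ the *window* of $L$.

We claim:

> (★) If $v\to u_j$ is an arc of $\mathcal G^-$ with $v\in U$ and $u_j\in I_L$, then $v=u_i$ for some $i\ge j-1$.

Suppose not. Then $v$ is neither the parent nor a descendant of $u_j$, and making it the parent gives another out-tree. In this tree $v$ has at least two children, so $(u_j,\dots,u_{|L|})$ is a leg with more than $|L|/2$ nodes.

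- If $v\in L$, a further leg ends at $u_{j-1}$ and contributes a factor of at least two. All other legs are unchanged.
- If $v\notin L$, the further leg $(u_1,\dots,u_{j-1})$ contributes a factor of at least four. Only one other leg can change, namely one containing $v$, and it keeps at least half of its nodes.

In both cases the potential increases, a contradiction. This proves (★).

Consider the flat of rows $R$ with $U\setminus\bigcup_LI_L\subseteq R\subseteq U$. Choosing any prefix of each window gives such a row. Conversely, let $R$ be in this flat, and take an out-tree that spans it. By (★), a path within $U$ can enter a window only at its first node, and can advance in it by only one position at a time. So $R$ meets each window in a prefix, except possibly the one window that contains the root of this tree.

We remove the exception by pairing the windows. Order them as $I_1,\dots,I_\ell$ by nonincreasing length. For $i\le\ell/2$ and $j\le|I_{2i}|$, require the coordinates of the $j$th nodes of $I_{2i-1}$ and $I_{2i}$ to be equal. At least one window of each pair is met in a prefix. On the resulting flat, $I_{2i}$ is therefore always met in a prefix, say of length $t_i$. All combinations of $t_i\in\{0,\dots,|I_{2i}|\}$ occur.

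Each $t_i$ is a label. Indeed, if $x_1,x_2,\dots$ are the coordinates along $I_{2i}$, then
$$g(t_i)=g(0)+\sum_j\big(g(j)-g(j-1)\big)x_j.$$
Put $k_i=\lfloor\log(|I_i|+1)\rfloor$ and map the values of $t_i$ onto $\{0,1\}^{k_{2i}}$. This gives $\kappa\ge\sum_ik_{2i}$.

Since $|I_L|+1\ge|L|/5$, the number $k_i$ that belongs to the leg $L$ is at least $\log(2|L|)-5$. Also $k_1\le\log n$. Hence
$$2\kappa\ge\sum_{i\ge2}k_i\ge\log\Pi-5\ell-\log n.$$
Together with (5), this proves the lemma. ∎

**Theorem 4.4.** *On every network under the ICM with all $\pi_{ij}<1$ and all scenarios, $\xi\ge m^c$.*

*Proof.* The two lemmas give $m\le8n^42^{21\kappa}$. By (2) and Theorem 3.2, this is at most a fixed power of $\xi$. ∎

**Remark 4.5.** The preprint [14] enters only through Theorem 3.2. Using the published bound of [8] instead gives Theorems 4.1 and 4.4 with exponent $c/\log\log m$ for large $m$.

## 5 Analysis with sampled scenarios

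A sample may miss the cubes found above, so here we use its randomness instead. Draw $N$ scenarios independently from any distribution on live-arc graphs, and give each the weight $1/N$. The *count vector* $W=(Nf_R)$ is indexed by the nonempty subsets of $\mathcal V$, with zeros outside $\mathcal X$. It is a sum of $N$ independent, identically distributed vectors, each with coordinate sum $n$.

**Lemma 5.1.** *Let $X_1,\dots,X_N$ be independent, identically distributed nonnegative integer vectors, each with coordinate sum $n$. If $w$ has $k$ nonzero coordinates, then*
$$\mathbb P(X_1+\dots+X_N=w)\le(3/4)^{k/n-2}.$$

*Proof.* See Appendix B. ∎

For a count vector $w$, define $F_w$ and $P_w$ as in Section 2, with $w$ in place of $f$. Then $P_W$ is a rescaling of $P$, so $\mathrm{xc}(P_W)=\xi$.

**Lemma 5.2.** *For distinct count vectors $w,w'$, the Hausdorff distance between $P_w$ and $P_{w'}$ is at least $1/\big(n!\,(1+n^{3/2}N)\big)$.*

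*Proof.* The hyperplanes $y(R)=1$ with $|R|\ge2$ are distinct. Each meets the interior of $Y$, at a point $\bar y$ from the proof of Lemma 3.1. If $w_R\ne w'_R$ for such an $R$, then $F_w-F_{w'}$ is not differentiable at a generic interior point of that hyperplane. Otherwise the difference is a nonzero linear function on $Y$. In both cases it does not vanish on all of $Y$.

The difference is affine on each cell into which the hyperplanes divide $Y$, so it is nonzero at a vertex $y^*$ of some cell. This vertex solves a nonsingular system with 0/1 coefficients and integer right-hand side. By Cramer's rule, and after exchanging $w,w'$ if needed, $F_w(y^*)\ge F_{w'}(y^*)+1/n!$.

The function $F_{w'}$ is $n^{3/2}N$-Lipschitz. Hence $(y^*,F_w(y^*))$ has at least the stated distance from $P_{w'}$. ∎

Fix any encoding of rational linear systems by nonempty binary strings.

**Theorem 5.3.** *For every network, scenario distribution, and $N$, each of the following holds with probability at least $1-2^{-n}$.*

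1. *$m\le Cn^3\log(nN)\,\xi^2$.*
2. *Every rational reformulation has encoding length at least $m/(5n)-n$.*

*Proof.* Suppose that each count vector has a positive integer cost, and that at most $2^\beta$ vectors have cost $\beta$. By Lemma 5.1,
$$\mathbb P\big(m>n(5\,\mathrm{cost}(W)+3n+2)\big)\le\sum_{\beta\ge1}2^\beta(3/4)^{5\beta+3n}\le2^{-n}.\tag{6}$$

For part 2, let the cost be the shortest encoding length of a reformulation. By Lemma 5.2, distinct count vectors need distinct strings, so (6) applies.

For part 1, there are at most $(nN+1)^{2^n}$ count vectors, and every $P_w$ lies in the ball of radius $2nN$. By Lemma 5.2 and (F4), at most $2^{As^2}$ count vectors satisfy $\mathrm{xc}(P_w)\le s$, for an integer $A=O(n^2\log(nN))$. Apply (6) with cost $A\,\mathrm{xc}(P_w)^2$. ∎

Formulation (1) takes $m\cdot\mathrm{poly}(n,\log N)$ bits, so part 2 is tight up to such a factor.

## 6 A presolving method beyond the INA

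The bounds of Section 4 leave room for a polynomial saving, which we now obtain. The method combines the meet-in-the-middle idea of Horowitz and Sahni [11] with the relaxed sorting networks of Goemans [7].

**Lemma 6.1.** *For $p\in\mathbb R^k$ and $q\in\mathbb R^l$, let $G(p,q)=\sum_{i,j}\min\{p_i,q_j\}$. The constraint $t\le G(p,q)$ is the projection of a linear system with $O((k+l)\log(k+l))$ inequalities.*

*Proof.* Take a sorting network with $O(r\log r)$ comparators on $r$ inputs [1]. Relax each comparator $(a,b)\mapsto(a',b')$ to
$$a'\le a,\qquad a'\le b,\qquad a'+b'=a+b.$$
Write $x\Rightarrow x'$ if $x'$ is a nondecreasing output of the relaxed network on input $x$. The pair $(a,b)$ lies on the segment from $(a',b')$ to $(b',a')$. Hence no symmetric concave function increases from $x$ to $x'$.

The function $\Gamma(x)=\sum_{i<j}\min\{x_i,x_j\}$ is symmetric and concave, and it is linear on nondecreasing vectors. Moreover, $G(p,q)=\Gamma(p,q)-\Gamma(p)-\Gamma(q)$. Consider the linear program
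$$\max\big\{\Gamma(z)-\Gamma(p')-\Gamma(q'):\ p\Rightarrow p',\ q\Rightarrow q',\ (p',q')\Rightarrow z\big\}.$$
Since $\Gamma(z)\le\Gamma(p',q')$, its objective is at most $G(p',q')$. This is at most $G(p,q)$, because $G$ is concave and symmetric within each argument. Exact sorting attains $G(p,q)$. ∎

Consider an acyclic LTM network with all scenarios, whose weights are multiples of $1/Q$ for an integer $Q\ge2$. Add to $\mathcal G^-$ a source with arcs of weight one to all nodes. Add also a sink, with an arc of weight $s_u$ from each node with $s_u>0$. The rows become the source–sink paths, and $f_R$ is the product of the weights along the path. Set $\mu=m$ at the source and $\mu=1$ at the sink.

> **Sorted pairs aggregation (SPA).** Group the rows by their unique arc $u\to u'$ with $\mu(u)>\sqrt m\ge\mu(u')$. Split each row at this arc, expand the weights of its two parts in binary, and model each pair of binary positions by Lemma 6.1.

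**Theorem 6.2.** *In this setting, the SPA gives a reformulation with $O(\sqrt m\,n^5\log^2Q)$ inequalities and encoding length $\sqrt m\cdot\mathrm{poly}(n,\log Q)$.*

*Proof.* Fix one of the $O(n^2)$ splitting arcs. There are at most $m/\mu(u)<\sqrt m$ paths $A$ from the source to $u$, and $\mu(u')\le\sqrt m$ paths $B$ from $u'$ to the sink. By acyclicity, any such $A$ and $B$ are disjoint and combine to a row. Thus the group contributes
$$\sum_{A,B}\alpha_A\beta_B\min\{1,y(A)+y(B)\}$$
to $F$. Here $\alpha_A$ and $\beta_B$ are the path weights, with the splitting arc counted in $\alpha_A$.

The numbers $Q^n\alpha_A$ and $Q^n\beta_B$ are integers with $O(n\log Q)$ bits. Expanding them writes the contribution as a nonnegative combination of $O(n^2\log^2Q)$ unweighted sums, each over a product $\mathcal I\times\mathcal J$ of sets of paths. Since
$$\min\{1,y(A)+y(B)\}=y(B)+\min\{y(A),1-y(B)\},$$
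Lemma 6.1 models each sum with $O(\sqrt m\log m)$ inequalities. Finally, $\log m\le n$, and the whole system has $\sqrt m\cdot\mathrm{poly}(n,\log Q)$ nonzero coefficients of polynomial length. ∎

For example, take $k$ layers of two nodes, with all arcs between consecutive layers and weights $1/2$. Then $n=2k$ and $m=2^{k+1}-2$, so the exponent in Theorem 4.1 cannot exceed $1/2$. The same holds for Theorem 4.4, by applying Lemma 6.1 to the two halves of a star with probabilities $1/2$.

On the layered network, a sufficiently large sample contains every row with high probability. By Theorem 5.3, the sampled relaxation then needs $m^{1-o(1)}$ bits, while the exact relaxation that it approximates needs only $m^{1/2+o(1)}$.

## 7 Extensions

For sampled scenarios and a logarithmic budget, we can drop the requirement that the LP relaxation be preserved. Call a rational mixed integer program *exact* if fixing $y$ to any set of at most $K$ seeds gives the optimal value $F(y)$.

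**Proposition 7.1.** *If $K\ge1+\log(nN)$, then part 2 of Theorem 5.3 holds for all exact mixed integer programs.*

*Proof.* By (6), it suffices to show that the values at seed sets determine the count vector. Suppose that $w\ne w'$ give the same values, and let $\delta=w-w'$. Its support has at most $2nN\le2^K$ members, and $\sum_R\delta_R=0$. It follows that $\sum_{R\cap S=\varnothing}\delta_R=0$ whenever $|S|\le K$.

The products $\prod_{i\in S}(1-x_i)$ with $|S|\le K$ span the multilinear polynomials of degree at most $K$. So $\sum_R\delta_Rg(R)=0$ for each such polynomial $g$.

Starting from the support of $\delta$, repeatedly fix a nonconstant coordinate to a value taken by at most half of the remaining members. After at most $K$ steps, a single member $R$ is left. The product of the corresponding literals gives $\delta_R=0$, a contradiction. ∎

The lower bounds also extend to semidefinite reformulations, with the matrix order $s$ in place of $\xi$. Lemma 3.1 uses only the factorization theorem, subadditivity, and positive scaling, all of which hold for positive semidefinite rank [9]. Counting dimensions gives $n\le s^2$ in place of (2). Hence the lower bounds of Sections 3 and 4 hold with other constants. The semidefinite form of (F4) in [3] gives part 1 of Theorem 5.3 with $s^4$ in place of $\xi^2$.

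## 8 Concluding remarks

In the settings of Section 4, the number of distinct reachability sets, together with $n$, determines the size of the best reformulation up to a fixed power. For sampled scenarios the same holds with high probability, up to a factor polynomial in $\log N$. A stronger presolving method must therefore settle for a polynomial gain, as the SPA does, or change the relaxation.

The lower bounds concern exact reformulations, and they improve on (2) only when $m$ exceeds a fixed power of $n$. They do not limit practical gains at the small sample sizes tested in [5].

Two questions remain open. First, our exponent $c$ is small, and we do not know whether its best value is $1/2$. Second, with all scenarios we have only the quasi-polynomial bound of Corollary 3.3 for general LTM networks with cycles and for ICM networks with arcs of probability one. Both cases would follow if $\xi\ge m^c$ held for every family of rows.

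## Appendix A. Proof of Lemma 3.4

We hash the labels to $O(\log M)$ bits while keeping at least $\sqrt M$ distinct values, and then apply (F3).

Let $\mathcal Z$ be the set of the $M$ value tuples, and put $\lambda=\log M$. Choose an integer $B$, depending only on $\alpha$, so large that
$$\big(e(\alpha B+1)\big)^{1/B}\le2^{1/4},\qquad(1-2^{-B})^\alpha\ge2^{-1/4}.$$

For $z\in\mathcal Z$, consider the tuples that agree with $z$ in the first $i-1$ places. Let $q_i(z)$ be the fraction of them that also agree in place $i$. Then $\prod_iq_i(z)=1/M$. The nonnegative integers
$$k_i(z)=\big\lfloor B^{-1}\log(1/q_i(z))\big\rfloor$$
therefore have sum at most $\lambda/B$. The number of possible vectors $(k_i(z))_i$ is at most
$$\binom{r+\lfloor\lambda/B\rfloor}{r}\le\big(e(\alpha B+1)\big)^{\lambda/B}\le M^{1/4}.$$
So one vector $(k_i)$ is shared by a set $\mathcal Z'$ of at least $M^{3/4}$ tuples. Within $\mathcal Z'$, each prefix of length $i-1$ has at most $2^{B(k_i+1)}$ continuations in place $i$.

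Independently for each $i$, map the values of the $i$th label to independent uniform strings of $B(k_i+2)$ bits. Call $z\in\mathcal Z'$ *good* if, for every $i$, the string of $z_i$ differs from the strings of all other continuations of its prefix in $\mathcal Z'$. A tuple is good with probability at least $(1-2^{-B})^r\ge M^{-1/4}$. Some choice of the maps thus has at least $\sqrt M$ good tuples. Two good tuples receive different strings at the first place where they differ.

The total number of bits is $T\le(1+2B\alpha)\lambda$. Each bit is a function of one label, so it is affine on the whole flat. We obtain an affine map from the flat into $\{0,1\}^T$ whose image has at least $2^{\lambda/2}$ points. By (F3), the image projects onto a cube of dimension $d\ge1$ with
$$\frac12\le\frac d\lambda\,\log\frac{e(1+2B\alpha)\lambda}{d}.$$
The right-hand side tends to zero with $d/\lambda$. Hence $\kappa\ge d\ge\gamma\lambda$ for some $\gamma=\gamma(\alpha)>0$. ∎

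## Appendix B. Proof of Lemma 5.1

We use induction on $k$, simultaneously for all $N$ and all distributions. The bound is trivial for $k\le2n$. Let $k>2n$. We may assume that $w$ is a nonnegative integer vector with sum $nN$. Let $\rho$ be its smallest positive entry, attained at the coordinate $R$. Then
$$1\le\rho\le nN/k<N/2.$$

Let $E$ be the event $\sum_jX_j(R)=\rho$, and put $q=\mathbb P(X_1(R)=0)$. We first show that $\mathbb P(E)\le3/4$.

- Suppose $q\le1/2$. The event $E$ requires fewer than $N/2$ nonzero summands, which has probability at most $1/2$.
- Suppose $q^N\ge1/2$. Then the sum is zero with probability at least $1/2$, while $\rho\ge1$.
- Otherwise, let $h\le N$ be least with $q^h<1/2$, so that $q^h\ge1/4$. The sum of the first $h$ terms is zero with probability in $[1/4,1/2)$. It therefore takes no value with probability above $3/4$. Adding the remaining independent terms preserves this bound.

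Now condition on the set $J=\{j:X_j(R)>0\}$ and on the vectors $X_j$ for $j\in J$. These data determine whether $E$ occurs, and on $E$ we have $|J|\le\rho$. The other vectors are still independent and identically distributed, and they must sum to $w'=w-\sum_{j\in J}X_j$.

If $w'$ has a negative entry, this is impossible. Otherwise, a total of at most $n\rho$ has been subtracted from entries that were each at least $\rho$. So at most $n$ of them have become zero, and the entry at $R$ is one of these. Thus $w'$ has between $k-n$ and $k-1$ nonzero entries. By induction,
$$\mathbb P(X_1+\dots+X_N=w)\le\tfrac34\,(3/4)^{(k-n)/n-2}=(3/4)^{k/n-2}.\qquad∎$$
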